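\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\nh}{\widehat{\nu}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Expansions of Every Order for the Stein Test of the Discrete Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Pareto law is the basic model for count data with a power tail. Bhati, Ebner and Khandelwal proposed a Stein-type goodness-of-fit statistic for it and showed that its null distribution converges to a weighted chi-square law. For the statistic with the maximum likelihood estimator, we strengthen this limit theorem to a complete expansion in powers of $1/n$. The expansion holds for every value of the shape parameter, although Cram\'er's condition fails. After $r$ terms the Kolmogorov error is at most $\exp(Cr^{3/2})n^{-r}$, simultaneously for all $n$ and $r$, and the exponent $3/2$ is optimal. Truncation after a number of terms of order $\log^2n$ leaves an error $\exp(-c\log^3n)$. We also determine the order of the logarithms of the limiting eigenvalues, and show that the parametric bootstrap with $b$ replications has level error $O(1/n+1/b)$.
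\end{abstract}

\section{Introduction}
Counts such as word frequencies or degrees in a network often have probabilities that fall off like a power \citep{CSN}. The simplest model for them is the discrete Pareto (DPareto, Zeta or Zipf) law
\[
p_\nu(k)=\frac{k^{-\nu}}{\zeta(\nu)},\qquad k\in\N,\ \nu>1 .
\]
Given independent and identically distributed (iid) observations $X_1,\dots,X_n$, the goodness-of-fit (gof) problem is to test the hypothesis $H_0$ that their law is $p_\nu$ for some unknown $\nu$.

Tests designed for this family are due to \citet{M}, \citet{EH} and \citet{BEK}. The last of these papers combines a Stein identity with the probability generating function (pgf) to form an $L^2$-type statistic $\K$. Its main limit result \citep[Theorem~3]{BEK} is that under $H_0$
\begin{equation}\label{eq:old}
\K\stackrel{d}{\to}\sum_{m\ge1}\lambda_mZ_m^2 ,
\end{equation}
where the $Z_m$ are iid standard normal and the $\lambda_m$ are the eigenvalues of an integral operator. \citet{EH} obtain a limit of the same kind for their statistic, and \citet{BEK2} do so for the continuous Pareto law. These limit theorems come without an error bound.

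Error bounds are known for degenerate statistics with a fixed kernel, that is, without an estimated parameter. \citet{BG} obtain the remainder $O(n^{-1})$ when at least nine eigenvalues are nonzero, and lattice examples show that this order cannot be improved in general. Under third moments only, \citet{LLSSX} find the optimal rate, which is $n^{-1/2}$ from rank three on. Longer expansions, for smooth functions of means \citep{BhG} and for von Mises functionals \citep{G79,G84}, rest on additional smoothness assumptions such as Cram\'er's condition, which no discrete law satisfies. The weaker condition of \citet{AP} covers sums of suitably generic discrete vectors. For $\K$, the support and the weight function are prescribed, and the estimator enters nonlinearly.

In this paper we show that the null distribution function of $\K$ nevertheless has an expansion of every order in $1/n$, for every $\nu>1$. We also find how fast the remainder constants grow: the logarithm of the best constant after $r$ terms has exact order $r^{3/2}$. The starting point is that the pairs $(1,2k)$ and $(2,k)$ are equally likely under every DPareto law, so exchanging them leaves the estimator unchanged. Suitable integer combinations of these exchanges move the empirical Stein process, in many independent directions, by a prescribed and extremely small amount. This takes the place of Cram\'er's condition.

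Section~\ref{sec:char} gives a stable version of the Stein characterization, and Section~\ref{sec:stat} a conditional representation of $\K$. The expansion, its optimality and the consequences for the bootstrap are stated in Section~\ref{sec:limit}. Section~\ref{sec:concl} lists open problems. The proofs are collected in Appendix~\ref{app}.

\section{A stable Stein-type characterization of the DPareto distribution}\label{sec:char}
Throughout, $J\subset(1,\infty)$ is a compact interval, and $J'\subset(1,\infty)$ is a compact interval containing $J$ in its interior. Positive constants $c,C$ may change from line to line. They, and all thresholds implicit in the word ``large'', depend only on these intervals unless stated otherwise. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Put
\begin{equation}\label{eq:g}
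g_\nu(k,s)=s^{k-1}-1+\Big(\frac{k}{k+1}\Big)^\nu(1-s^k)=(1-s)s^{k-1}-\beta_k(1-s^k),
\end{equation}
where $\beta_k=1-(k/(k+1))^\nu$, and abbreviate $g_\nu(k,\cdot)$ to $g_\nu(k)$. By \citet[Corollary~1]{BEK}, $X$ has law $p_\nu$ if and only if $\E g_\nu(X)=0$. We need a quantitative form of this statement. Let $\rho=\max_{j\ge1}|\binom{\nu}{j}|$, which is bounded for $\nu\in J'$.

\begin{thm}\label{thm:stab}
Let $\nu>1$ and let $(c_k)_{k\ge1}$ be absolutely summable with $c_1=0$. Then $F(s)=\sum_kc_ks^{k-1}$ and $G=\sum_kc_kg_\nu(k)$ satisfy
\[
\|G\|_\infty\le(1+2\rho)\|F\|_\infty,\qquad |F(s)|\le2(1-s)^{-\rho-1}\|G\|_\infty,\quad 0\le s<1 .
\]
\end{thm}

\begin{rmk}
For a probability mass function $p$, take $c_k=p(k)-p(1)k^{-\nu}$. Then $G$ is the Stein discrepancy $\sum_kp(k)g_\nu(k)$, and the theorem bounds the distance between the pgf of $p$ and a multiple of the DPareto pgf. The case $G=0$ is the characterization.
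\end{rmk}

For $k\ge3$ and a polynomial $B(s)=\sum_{k=3}^Db_ks^k$, define
\begin{equation}\label{eq:w}
w_k=g_\nu(2)+g_\nu(k)-g_\nu(1)-g_\nu(2k),\qquad \W B=\sum_{k=3}^Db_kw_k .
\end{equation}

\begin{cor}\label{cor:W}
If $\nu\in J'$, $D\ge3$ and $B(1)=0$, then $D^{-C}\|B\|_\infty\le\|\W B\|\le D^C\|B\|_\infty$.
\end{cor}

\section{Conditional form of the test statistic}\label{sec:stat}
The function $\mu(\nu)=\E_\nu\log X=-\zeta'(\nu)/\zeta(\nu)$ is an analytic bijection from $(1,\infty)$ onto $(0,\infty)$ with $\mu'<0$. The maximum likelihood estimator (MLE) and the statistic of \citet{BEK} are
\[
\nh=\mu^{-1}\Big(\frac1n\sum_{j=1}^n\log X_j\Big),\qquad
\K=\frac1n\Big\|\sum_{j=1}^ng_{\nh}(X_j)\Big\|^2 .
\]
If all observations equal $1$, we set $\nh=\infty$ and $\K=0$, and do not reject. This event has exponentially small probability.

Fix integers $D\ge3$ and $m\ge1$. For $3\le k\le D$, say that the pair $(X_{2i-1},X_{2i})$ has \emph{type} $k$ if it equals $(1,2k)$ or $(2,k)$. Let $\Omega$ be the event that each type occurs at least $2m$ times. On $\Omega$, call the first $2m$ pairs of each type \emph{free}; off $\Omega$, no pair is free. Let $\mathcal F$ be generated by the positions and types of the free pairs and by all other observations.

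\begin{lem}\label{lem:swap}
The MLE is $\mathcal F$-measurable. Under $H_0$ we have, on $\Omega$,
\[
\K=\frac1n\Big\|w+\sum_{k=3}^D(\xi_k+\eta_k)w_k\Big\|^2 ,
\]
where $w$ is $\mathcal F$-measurable, the $w_k$ are those of \eqref{eq:w} at the parameter $\nh$, and given $\mathcal F$ the variables $\xi_k,\eta_k$ are iid $\mathrm{Bin}(m,1/2)$.
\end{lem}

\begin{proof}
Both values of a pair of type $k$ have product $2k$ and probability $(2k)^{-\nu}\zeta(\nu)^{-2}$. Hence $\prod_jX_j$ is $\mathcal F$-measurable, and given $\mathcal F$ the free pairs take their two values independently and with equal probabilities. Let $\xi_k$ and $\eta_k$ count the value $(2,k)$ among the first and the last $m$ free pairs of type $k$, respectively.
\end{proof}

Exchanges that preserve a sufficient statistic are familiar from conditional sampling \citep{DS}. Here they turn $\K$ into an exact quadratic polynomial in independent variables, with no linearization error.

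\section{Higher-order limiting properties of the test statistic \texorpdfstring{$\K$}{K}}\label{sec:limit}
Let $X_1,X_2,\dots$ be iid with law $p_\nu$, and put
\[
\psi_\nu(x)=g_\nu(x)+\frac{\log x-\mu(\nu)}{\mu'(\nu)}\,\E_\nu[\partial_\nu g_\nu(X)] .
\]
The weights $\lambda_1\ge\lambda_2\ge\dots$ in \eqref{eq:old} are the nonzero eigenvalues of the kernel $\langle\psi_\nu(x),\psi_\nu(y)\rangle$ on $L^2(p_\nu)$. Equivalently, they are those of the covariance operator $\Sigma_\nu$ of $\psi_\nu(X)$ on $L^2(0,1)$. Write
\[
H_{n,\nu}(x)=\PP_\nu(\K\le x),\qquad H_\nu(x)=\PP\Big(\sum_m\lambda_mZ_m^2\le x\Big).
\]

\begin{thm}\label{thm:main}
For each $\nu>1$ there are infinitely differentiable functions $A_{1,\nu},A_{2,\nu},\dots$ on $\R$ such that
\[
R_{n,r}(\nu)=\sup_{x\in\R}\Big|H_{n,\nu}(x)-H_\nu(x)-\sum_{j=1}^{r-1}\frac{A_{j,\nu}(x)}{n^j}\Big|
\]
satisfies
\begin{equation}\label{eq:main}
\sup_{\nu\in J}R_{n,r}(\nu)\le\frac{\exp(Cr^{3/2})}{n^r}\qquad\text{for all }n\ge1\text{ and }r\ge1 .
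\end{equation}
For $\nu\in J$ we have $|A_{j,\nu}|+|A_{j,\nu}'|\le\exp(Cj^{3/2})$. Moreover, there is $c_0>0$ such that, with $r_n=\lceil c_0\log^2n\rceil$ and for large $n$,
\begin{equation}\label{eq:opt}
\sup_{\nu\in J}R_{n,r_n}(\nu)\le\exp(-c\log^3n).
\end{equation}
\end{thm}

The case $r=1$ is \eqref{eq:old} with the rate $O(1/n)$. The coefficients are given by \eqref{eq:phi} and \eqref{eq:A} in Appendix~\ref{app}.

\begin{rmk}
\citet{BEK} state \eqref{eq:old} for any asymptotically linear estimator. That assumption carries no rate, so an error bound needs a specific estimator. We use the MLE, which is the one they recommend.
\end{rmk}

\begin{rmk}
The proof shows that $\sum_{1\le j<r_n}n^{-j}|A_{j,\nu}'|\le C/n$. Hence, for large $n$, all $x$ and all $h>0$,
\[
\big|\PP_\nu(x<\K\le x+h)-H_\nu(x+h)+H_\nu(x)\big|\le Ch/n+2\exp(-c\log^3n).
\]
Thus the limit law describes the discrete variable $\K$ even on intervals shorter than any power of $1/n$.
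\end{rmk}

The exponents in Theorem~\ref{thm:main} reflect the decay of the eigenvalues. Finding these eigenvalues is posed as an open problem in \citet{BEK}. We do not have a closed form, but we can give the order of their logarithms. Decay of this type is known for certain Hankel matrices \citep{W}.

\begin{thm}\label{thm:eig}
For $\nu\in J$ and $m\ge1$,
\[
e^{-C\sqrt m}\le\lambda_m\le\sum_{l\ge m}\lambda_l\le Ce^{-c\sqrt m}.
\]
Moreover, $H_\nu(x)\ge\exp(-C\log^3(1/x))$ for all sufficiently small $x>0$.
\end{thm}

The limit law therefore puts mass at least $\exp(-C\log^3n)$ below any fixed power of $1/n$, with $C$ depending on the power. A sample of size $n$, however, cannot satisfy the Stein identity too accurately (Lemma~\ref{lem:gap}). Comparing these two facts shows that Theorem~\ref{thm:main} is sharp.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For $\nu\in J$, large $n$ and $1\le r\le\log^3n$,
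\[
\max_{1\le i\le r}R_{in,r}(\nu)\ge\exp(-C\log^3n).
\]
This remains true if the $A_{j,\nu}$ are replaced by arbitrary functions.
\item[(b)] For $\nu\in J$ and large $r$,
\[
\exp(cr^{3/2})\le\sup_{n\ge1}n^rR_{n,r}(\nu)\le\exp(Cr^{3/2}).
\]
\item[(c)] The limit $\lim_{n\to\infty}nR_{n,1}(\nu)=\sup_x|A_{1,\nu}(x)|$ is positive for all $\nu>1$ outside a (possibly empty) set with no accumulation point in $[1,\infty)$.
\end{enumerate}
\end{thm}

In practice the test is calibrated by a parametric bootstrap. One draws $b$ samples of size $n$ from $p_{\nh}$, recomputes the MLE and $\K$ on each, and takes the $\lceil b(1-\alpha)\rceil$-th smallest value as the critical value $c_{n,b}^*(\alpha)$. \citet{BEK} show that the level tends to $\alpha$ when first $b$ and then $n$ tends to infinity. Our last result bounds the error for all $n$ and $b$.

\begin{thm}\label{thm:boot}
For $\alpha\in(0,1)$ there is $C=C(J,\alpha)$ such that, for all $n,b\ge1$,
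\[
\sup_{\nu\in J}\big|\PP_\nu\big(\K>c_{n,b}^*(\alpha)\big)-\alpha\big|\le C\Big(\frac1n+\frac1b\Big).
\]
\end{thm}

So no term of order $n^{-1/2}$ appears, although $\K$ is not asymptotically pivotal and the estimation error has that order.

\section{Conclusion and Open Problems}\label{sec:concl}
We have refined the null limit of the Stein gof statistic for the DPareto law to an expansion of every order, and have shown that the logarithm of its remainder constant has exact order $r^{3/2}$. The level error of the usual bootstrap test is $O(1/n+1/b)$.

Several questions remain. We have not evaluated the constants $c$ and $C$, so the results give no numerical guarantee at a given small sample size. It would be of interest to know whether $r^{-3/2}\log\sup_nn^rR_{n,r}(\nu)$ converges, and whether the exceptional set in Theorem~\ref{thm:sharp}(c) is empty. Our bounds are uniform only on compact parameter sets. Finally, the exchange in Lemma~\ref{lem:swap} uses that $k^{-\nu}$ is multiplicative, so the Zipf--Mandelbrot and Yule--Simon families would need a different device.

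\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Expand $\beta_k=1-(1-1/(k+1))^\nu$ in a binomial series and use $\int_0^1u^k(-\log u)^{j-1}du=(j-1)!\,(k+1)^{-j}$. This gives
\[
\beta_k=\int_0^1u^{k-1}m(u)\,du,\qquad m(u)=u\sum_{j\ge1}(-1)^{j-1}\binom\nu j\frac{(-\log u)^{j-1}}{(j-1)!},
\]
and $|m|\le\rho$. By \eqref{eq:g},
\[
G(s)=(1-s)F(s)+s\int_0^1F(us)m(u)\,du-\int_0^1F(u)m(u)\,du ,
\]
which proves the first inequality. Since $F(0)=0$, we have $G(0)=-\int_0^1Fm$. Therefore
\[
(1-s)|F(s)|\le U(s):=2\|G\|_\infty+\rho\int_0^s|F(u)|\,du .
\]
Thus $U'\le\rho U/(1-s)$, and so $U(s)\le2\|G\|_\infty(1-s)^{-\rho}$.
\end{proof}

Markov's inequality states that $\|P'\|_\infty\le2D^2\|P\|_\infty$ for a polynomial $P$ of degree at most $D$ \citep[Section~5.1]{BE}. Hence $|P|\ge\|P\|_\infty/2$ within distance $1/(4D^2)$ of a maximum point, and
\begin{equation}\label{eq:markov}
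\|P\|_\infty\le\min\Big\{4D\|P\|,\ \ 8D^2\|sP\|_\infty,\ \ 2\max_{0\le s\le1-1/(4D^2)}|P(s)|\Big\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
Since $B(1)=0$, we have $\W B=\sum_kb_k(g_\nu(k)-g_\nu(2k))$. This is the function $G$ of Theorem~\ref{thm:stab} for $sF(s)=B(s)-B(s^2)$. Both $F$ and $G$ are polynomials of degree at most $2D$. By \eqref{eq:markov}, $\|G\|\le C\|F\|_\infty\le CD^2\|B\|_\infty$. Conversely, $B(s)=\sum_{j\ge0}s^{2^j}F(s^{2^j})$, so Theorem~\ref{thm:stab} gives $|B(s)|\le2(1-s)^{-\rho-2}\|G\|_\infty$. Now apply the third bound of \eqref{eq:markov} to $B$ and the first to $G$.
\end{proof}

Four lemmas lead to Theorem~\ref{thm:main}. The first constructs many integer polynomials of a prescribed small size. We write $|B|_1$ for the sum of the absolute values of the coefficients of $B$, and $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms of a vector.

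\begin{lem}\label{lem:poly}
Let $M$ be a large integer, $d=\lfloor\frac12\log^2M\rfloor$ and $\exp(-M^{1/3})\le\sigma\le1$. There are $B_1,\dots,B_d\in\Z[s]$, divisible by $s^3(1-s)$, with $\deg B_i\le M^{24}$ and $|B_i|_1\le M^{24}$, such that $B_x=\sum_ix_iB_i$ satisfies
\[
M^{-24}\sigma|x|\le\|B_x\|_\infty\le M^{24}\sigma|x|,\qquad x\in\R^d .
\]
\end{lem}

\begin{proof}
\emph{Step 1: one polynomial of prescribed size.} We start with a pigeonhole argument that goes back to \citet{BP}; see also \citet{BEKos}. Let $q=\lfloor M^{1/3}\rfloor$. For a polynomial of degree less than $M$ with coefficients in $\{0,1\}$, the first $q$ Taylor coefficients at $1$ are integers in $[0,M^q]$. As $(M^q+1)^q<2^M$, two such polynomials share them. Dividing their difference by a power of $s$, we get a polynomial $R$ with coefficients in $\{0,\pm1\}$, degree less than $M$, $|R(0)|=1$, and a zero of order at least $q$ at $1$.

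By Taylor's formula, for $a\ge1$,
\[
|s^aR(s)|\le M^{q+1}e^{-a(1-s)}(1-s)^q/q!\le M^{q+1}a^{-q}.
\]
For $a=M^2$ this is less than $\sqrt\sigma$, whereas $\|R\|_\infty\ge1$. Let $a\ge1$ be the least integer with $\|s^aR\|_\infty<\sqrt\sigma$, and set $P=s^aR$. Then $\deg P\le2M^2$, $|P|_1\le M$, $P(0)=P(1)=0$, and by \eqref{eq:markov}
\[
\sqrt\sigma/(32M^4)\le\|P\|_\infty<\sqrt\sigma .
\]

\emph{Step 2: the same size on a long range.} Let $|P|$ attain its maximum at $e^{-y_0}$. Since $\|P'\|_\infty\le8M^4\|P\|_\infty$ and $P(0)=P(1)=0$, we have $0<y_0\le\log(8M^4)$, and $|P(e^{-y})|\ge\|P\|_\infty/2$ on $[y_0,y_0+M^{-5}]$. For $y\in I=[M^{-20},M^{-5}]$, the integer $h=\lceil y_0/y\rceil\le M^{21}$ puts $hy$ into that interval. Hence $W(s)=\sum_{h=1}^{M^{21}}P(s^h)^2$ satisfies
\begin{equation}\label{eq:W}
0\le W\le M^{21}\sigma\ \text{ on }[0,1],\qquad W(e^{-y})\ge M^{-9}\sigma\ \text{ for }y\in I .
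\end{equation}

\emph{Step 3: many directions.} Put $L=\log M$, $k_i=\lceil M^6e^{2i/L}\rceil$ and $B_i=s^{k_i}W$ for $1\le i\le d$. Then $M^6\le k_i\le M^7$ and $k_{i+1}/k_i\ge e^{1/L}$. All claims except the lower bound are now immediate.

By the classical M\"untz distance formula \citep[Section~4.2]{BE}, the distance in $L^2(0,\infty)$ from $e^{-k_iy}$ to the span of the $e^{-k_jy}$, $j\ne i$, is
\[
\frac1{\sqrt{2k_i}}\prod_{j\ne i}\frac{|k_i-k_j|}{k_i+k_j}\ge\frac1{\sqrt{2M^7}}\prod_{j\ge1}\tanh^2\frac{j}{2L}\ge\frac{M^{-\pi^2/2}}{\sqrt{2M^7}}\ge M^{-9}.
\]
Here we used $-\int_0^\infty\log\tanh u\,du=\pi^2/8$. So $f(y)=\sum_ix_ie^{-k_iy}$ has norm at least $M^{-9}|x|_\infty$ in $L^2(0,\infty)$. Its $L^2$ norm outside $I$ is at most $d(M^{-10}+e^{-M})|x|_\infty$. It follows that $\sup_I|f|\ge\frac12M^{-9}|x|_\infty$, and \eqref{eq:W} gives $\|B_x\|_\infty\ge\frac12M^{-18}\sigma|x|_\infty$.
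\end{proof}

With Theorem~\ref{thm:boot} in mind, we prove Theorem~\ref{thm:main} for the more general statistic
\[
\K_u=\K+u_1(\nh-\nu)+u_2(\nh-\nu)^2 ,
\]
where $\K_u=0$ if $\nh=\infty$. The vector $u=(u_1,u_2)$ ranges over a fixed bounded set, on which the constants may depend. The coefficients $A_{j,\nu}$ then depend on $u$, but the leading term $H_\nu$ does not. All estimates are uniform in $u$ and in $\nu\in J$.

\begin{lem}\label{lem:high}
For $0<\delta\le1/4$ there is $c>0$, depending also on $\delta$, such that for all $n\ge n_0(\delta)$
\[
|\E e^{it\K_u}|\le\exp(-c\log^3n),\qquad n^\delta\le|t|\le\exp(n^c).
\]
\end{lem}

\begin{proof}
\emph{Step 1: scales.} For a small constant $\kappa>0$, put
\[
\Lambda=n^{\delta/20},\quad m=\lceil n/\Lambda\rceil,\quad M=\lfloor n^\kappa\rfloor,\quad D=M^{24},\quad \tau=\frac{|t|}{\pi n},\quad \sigma^2=\frac{n^\delta}{|t|}.
\]
If $n^\delta\le|t|\le\exp(n^{\kappa/4})$, Lemma~\ref{lem:poly} applies and yields $B_1,\dots,B_d$. Let $\W$ be taken at the parameter $\nh$, and let $\Gamma$ be the $d\times d$ matrix with entries $\tau\langle\W B_i,\W B_j\rangle$. We fix $\kappa$ so small that, for large $n$, we have $D\le\Lambda$, the expected number of pairs of each type is at least $4m$, and
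\begin{equation}\label{eq:Gamma}
\text{all eigenvalues of $\Gamma$ lie in }[\Lambda^{-1}n^{\delta-1},\Lambda n^{\delta-1}]\text{ whenever }\nh\in J'.
\end{equation}
The last requirement can be met by Corollary~\ref{cor:W} and Lemma~\ref{lem:poly}, since $\tau\sigma^2=n^{\delta-1}/\pi$ and all losses are fixed powers of $M$.

By Chernoff's bound, the event $\Omega\cap\{\nh\in J'\}\in\mathcal F$ fails with probability at most $De^{-m/2}+2e^{-cn}$. As $\K_u-\K$ is $\mathcal F$-measurable, it suffices to bound $\varphi=\E[e^{it\K}\mid\mathcal F]$ on this event. The rest of the proof is conditional on $\mathcal F$.

\emph{Step 2: symmetrization.} We use Weyl's differencing in the probabilistic form of \citet{G79}. With the notation of Lemma~\ref{lem:swap}, let $\eta'$ be an independent copy of $\eta$. Put $z=\eta-\eta'$, and identify $z$ with the polynomial $\sum_kz_ks^k$. The Cauchy--Schwarz inequality in $\xi$ gives
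\[
|\varphi|^2\le\E_\xi\big|\E_\eta e^{it\K}\big|^2
\le\E_z\Big|\E_\xi\exp\Big(\frac{2it}n\sum_k\xi_k\langle w_k,\W z\rangle\Big)\Big|
=\E_z\prod_{k=3}^D\big|\cos(\pi\tau\langle w_k,\W z\rangle)\big|^m .
\]
Let $\mathcal E$ be the set of integer vectors $z$ with
\[
\dist(\tau\langle w_k,\W z\rangle,\Z)\le\Lambda n^{-1/2},\qquad 3\le k\le D .
\]
Since $|\cos\pi v|\le\exp(-\dist(v,\Z)^2)$, we obtain $|\varphi|^2\le e^{-\Lambda}+\PP(z\in\mathcal E)$.

\emph{Step 3: $\mathcal E$ is sparse in every box.} Let $K=\lceil n^{1/2}\Lambda^{-4}\rceil$ and $\mathcal Q=\{0,\dots,K-1\}^d$. Fix an integer vector $z$, and suppose that $z+B_x$ and $z+B_{x'}$ belong to $\mathcal E$, where $x,x'\in\mathcal Q$. The $B_i$ have integer coefficients and $|B_i|_1\le\Lambda$. So each coordinate of $\Gamma(x-x')$ is within $2\Lambda^2n^{-1/2}$ of an integer. This integer is $0$, because $|\Gamma(x-x')|\le\Lambda n^{\delta-1}\sqrt d\,K<1/2$ by \eqref{eq:Gamma}. The lower bound in \eqref{eq:Gamma} now gives
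\[
|x-x'|\le2\sqrt d\,\Lambda^3n^{1/2-\delta}.
\]
Hence the proportion of $x\in\mathcal Q$ with $z+B_x\in\mathcal E$ is at most $(3\sqrt d\,\Lambda^7n^{-\delta})^d\le n^{-\delta d/2}$.

\emph{Step 4: averaging over shifts.} The variables $z_k+m$ are iid $\mathrm{Bin}(2m,1/2)$. By Hoeffding's inequality, $\PP(|z|_\infty>\sqrt n)\le2De^{-\Lambda/2}$. For $|j|\le2\sqrt n$,
\[
\Big|\log\frac{\PP(z_k=j+1)}{\PP(z_k=j)}\Big|=\Big|\log\frac{m-j}{m+j+1}\Big|\le C\Lambda n^{-1/2}.
\]
For $x\in\mathcal Q$ we have $|B_x|_1\le dKD\le n^{1/2}\Lambda^{-2}$. So a shift by $-B_x$ changes the probability of any point with $|z|_\infty\le\sqrt n$ by a factor of at most $e^{C/\Lambda}\le2$. Therefore
\[
\PP(z\in\mathcal E,\ |z|_\infty\le\sqrt n)\le2\PP(z+B_x\in\mathcal E).
\]
Averaging over $x\in\mathcal Q$ and using Step 3, we get
\[
|\varphi|^2\le e^{-\Lambda}+2De^{-\Lambda/2}+2n^{-\delta d/2}.
\]
Since $d\ge\frac13\kappa^2\log^2n$, the lemma follows.
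\end{proof}

To treat small $|t|$, we write $\K_u$ as a smooth function of a sample mean. Let $g^{[l]}(k)=\partial_\nu^lg_\nu(k)$ and $a_l=\E g^{[l]}(X)$. Then $a_0=0$ and $\|g^{[l]}(k)\|\le(\log2)^l$. Hence
\[
Y=(Y_*,Y_0,Y_1,\dots),\qquad Y_*=\log X-\mu(\nu),\quad Y_l=g^{[l]}(X)-a_l ,
\]
is a centred random element of the Hilbert space $\R\oplus\ell^2(\N_0;L^2(0,1))$, whose norm we also denote by $\|\cdot\|$. It satisfies $\E\|Y\|^p\le(Cp)^p$ for $p\ge1$. Let $Y^{(j)}$ be the copy built from $X_j$, and let $\bar Y$ be the mean of $Y^{(1)},\dots,Y^{(n)}$.

Choose $\eps_0>0$ with $\mu(J)+[-2\eps_0,2\eps_0]\subset\mu(J')$. Let $\chi$ be a standard Gevrey cutoff: it equals $1$ on $[-\eps_0,\eps_0]$, is supported in $[-2\eps_0,2\eps_0]$, and satisfies $|\chi^{(k)}|\le C^{k+1}k!^2$. Define
\begin{gather*}
\theta(v)=\chi(v)\big(\mu^{-1}(\mu(\nu)+v)-\nu\big),\qquad
\Psi(y)=\sum_{l\ge0}\frac{\theta(y_*)^l}{l!}(a_l+y_l),\\
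\mathcal K(\eps,y)=\Big\|\int_0^1\nabla\Psi(v\eps y)\,y\,dv\Big\|^2+u_1\theta(\eps y_*)+u_2\theta(\eps y_*)^2 ,
\end{gather*}
where $\nabla$ is the Fr\'echet derivative. Since $\Psi(0)=0$, the integral equals $\Psi(\eps y)/\eps$ for $\eps\neq0$. Put
\[
\widetilde\K=\mathcal K(n^{-1/2},\sqrt n\,\bar Y),\qquad \Phi_n(t)=\E e^{it\widetilde\K}.
\]
If $|\bar Y_*|\le\eps_0$, then $\theta(\bar Y_*)=\nh-\nu$, and the Taylor series of $g_\nu$ in $\nu$ shows that $\widetilde\K=\K_u$. By Chernoff's bound,
\begin{equation}\label{eq:tilde}
\PP(\widetilde\K\ne\K_u)\le2e^{-cn}.
\end{equation}
We also note that $\nabla\Psi(0)Y=\psi_\nu(X)$ and $\mathcal K(-\eps,-y)=\mathcal K(\eps,y)$.

Expansions for smooth functions of sums are classical \citep{B,G81}. We need the dependence of the constants on the order, so we give the argument.

\begin{lem}\label{lem:low}
There are continuous functions $\phi_0,\phi_1,\dots$ with $\phi_j(-t)=\overline{\phi_j(t)}$, and a constant $C_1\ge1$, such that for $t\in\R$, $r\ge1$ and $n\ge4r$
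\[
\Big|\Phi_n(t)-\sum_{j<r}\frac{\phi_j(t)}{n^j}\Big|\le|t|\,\big(2r(1+|t|)\big)^{C_1r}n^{-r}.
\]
Here $\phi_0$ is the characteristic function of $H_\nu$, and $|\phi_j(t)|\le|t|(2j(1+|t|))^{Cj}$ for $j\ge1$.
\end{lem}

\begin{proof}
Let $\Theta$ stand for any bound of the form $|t|(2r(1+|t|))^{Cr}$, and put $f=e^{it\mathcal K}-1$. Cauchy's estimates for $\mu^{-1}$ give $|\theta^{(k)}|\le C^{k+1}k!^2$. All derivatives in $v$ of the linear map $(y_l)_l\mapsto\sum_lv^ly_l/l!$ have norm at most $e^{|v|}$. A $k$-th derivative of a product has at most $2^k$ terms, and that of a composition has at most $k^k$, one for each partition of $\{1,\dots,k\}$. It follows, first for $\Psi$ and then for $\mathcal K$ with $|\eps|\le1$, that the $k$-th derivatives are bounded by $((k+2)(1+\|y\|))^{C(k+1)}$. Consequently,
\begin{equation}\label{eq:der}
\|\nabla^kf(\eps,y)\|\le|t|\big((k+2)(1+|t|)(1+\|y\|)\big)^{C(k+1)},\qquad k\ge0,\ |\eps|\le1 .
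\end{equation}

Let $\G,\G^{(1)},\G^{(2)},\dots$ be iid centred Gaussian elements with the covariance of $Y$, independent of the sample. Let $S$ be $n^{-1/2}$ times a sum of at most $n$ of the $Y^{(j)}$ and $\G^{(j)}$. Symmetrization and the Kahane--Khintchine inequality give
\begin{equation}\label{eq:mom}
(\E\|S\|^p)^{1/p}\le Cp^{3/2},\qquad p\ge1 .
\end{equation}
On functions of $y$, consider the commuting operators
\[
\mathcal Ah(y)=\E h(y+\eps Y),\qquad \mathcal Bh(y)=\E h(y+\eps\G),\qquad \mathcal D=\mathcal A-\mathcal B .
\]
Since $Y$ and $\G$ have the same first two moments,
\begin{equation}\label{eq:D}
\mathcal Dh(y)=\frac{\eps^3}2\int_0^1(1-v)^2\,\E\big(\nabla^3h(y+v\eps Y)[Y,Y,Y]-\nabla^3h(y+v\eps\G)[\G,\G,\G]\big)\,dv .
\end{equation}
For $\eps=n^{-1/2}$, the quantity $\Phi_n(t)-1$ is the value of $\mathcal A^nf(\eps,\cdot)$ at $0$. We use Bergstr\"om's identity
\[
\mathcal A^n=\sum_{k<2r}\binom nk\mathcal D^k\mathcal B^{n-k}+\mathcal D^{2r}\sum_{l=0}^{n-2r}\binom{n-1-l}{2r-1}\mathcal A^l\mathcal B^{n-2r-l}.
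\]
The weights in the last sum add up to $\binom n{2r}\le n^{2r}$. Iterating \eqref{eq:D} and using \eqref{eq:der} and \eqref{eq:mom}, we see that this part contributes at most $n^{2r}\eps^{6r}\Theta=n^{-r}\Theta$.

For the remaining terms, regard $\eps$ as a free variable with $|\eps|\le(4r)^{-1/2}$. For $k<2r$, put
\begin{align*}
h_k(\eps)&=\E\big(\mathcal D^kf(\eps,\cdot)\big)\big(\sqrt{1-k\eps^2}\,\G\big)\\
&=\sum_{l=0}^k(-1)^{k-l}\binom kl\,\E f\Big(\eps,\ \sqrt{1-k\eps^2}\,\G+\eps\sum_{j\le l}Y^{(j)}+\eps\sum_{l<j\le k}\G^{(j)}\Big).
\end{align*}
The function $h_k$ is even, because $f(-\eps,-y)=f(\eps,y)$ and $\G$ is symmetric. By \eqref{eq:D}, $h_k(\eps)=O(|\eps|^{3k})$ at $0$. Since $k\eps^2\le1/2$, the $p$-th derivative of $\sqrt{1-k\eps^2}$ is at most $p!(Cr)^p$. So by \eqref{eq:der}, the derivatives of $h_k$ up to order $6r$ are bounded by $\Theta$. For $k\ge1$,
\[
\eps^{-2k}h_k(\eps)=\int_0^1\frac{(1-v)^{2k-1}}{(2k-1)!}\,h_k^{(2k)}(v\eps)\,dv .
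\]
Hence
\[
\widetilde h_k(\eps)=\frac{h_k(\eps)}{k!\,\eps^{2k}}\prod_{l=0}^{k-1}(1-l\eps^2)
\]
is smooth, even and $O(|\eps|^k)$ at $0$, and its derivatives up to order $2r$ are bounded by $\Theta$. At $\eps=n^{-1/2}$ it equals $\binom nkh_k(\eps)$, the contribution of the $k$-th term of Bergstr\"om's identity. Define
\begin{equation}\label{eq:phi}
\phi_j(t)=\frac1{(2j)!}\,\frac{d^{2j}}{d\eps^{2j}}\Big(1+\sum_{k\le2j}\widetilde h_k(\eps)\Big)\Big|_{\eps=0}.
\end{equation}
This does not depend on $r$. Taylor's formula gives the expansion, and the choice $r=j+1$ gives the bound on $\phi_j$. Finally, $\phi_0(t)=\E\exp(it\|\nabla\Psi(0)\G\|^2)$, and $\nabla\Psi(0)\G$ is centred Gaussian with covariance $\Sigma_\nu$.
\end{proof}

Put $\delta_1=1/(6C_1)$. Lemma~\ref{lem:low}, together with Lemma~\ref{lem:high} for $\delta=\delta_1/2$ and \eqref{eq:tilde}, gives for large $n$
\begin{align}
\Big|\Phi_n(t)-\sum_{j<r}n^{-j}\phi_j(t)\Big|&\le|t|\,n^{-r/2}&&\text{if }|t|\le n^{\delta_1}\text{ and }r\le n^{\delta_1},\label{eq:low}\\
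|\Phi_n(t)|&\le e^{-c\log^3n}&&\text{if }n^{\delta_1/2}\le|t|\le e^{n^c}.\label{eq:high}
\end{align}
The two ranges overlap. This forces the coefficients to decay.

\begin{lem}\label{lem:decay}
There are positive constants $t_0,c_2,C_2,C_3$ such that
\begin{gather}
|\phi_j(t)|\le|t|^{C_2j}\exp(-c_2\log^3|t|),\qquad |t|\ge t_0,\quad 0\le j<\log^2|t|,\label{eq:decay}\\
\int_\R(1+|t|^{-1})|\phi_j(t)|\,dt\le\exp(C_3j^{3/2}),\qquad j\ge1.\label{eq:int}
\end{gather}
\end{lem}

\begin{proof}
For large $|t|$, put $N=\lceil|t|^{1/\delta_1}\rceil$ and $r=\lceil\log^2|t|\rceil$. Both \eqref{eq:low} and \eqref{eq:high} apply to the sample sizes $N,2N,\dots,rN$. So the polynomial $p(v)=\sum_{j<r}N^{-j}\phi_j(t)v^j$ is bounded by $\exp(-c\log^3|t|)$ at the nodes $1,1/2,\dots,1/r$. These nodes lie in $(0,1]$ and are at least $r^{-2}$ apart. By Lagrange's formula, each coefficient of $p$ is at most $r(2r^2)^r\exp(-c\log^3|t|)$ in modulus. Since $r\log r=o(\log^3|t|)$, this proves \eqref{eq:decay}.

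On $|t|\le\max(t_0,e^{\sqrt j})$, the bound on $\phi_j$ in Lemma~\ref{lem:low} shows that the integral in \eqref{eq:int} is at most $\exp(Cj^{3/2})$. On the complement, \eqref{eq:decay} and the substitution $v=\log|t|$ bound it by $4\int_0^\infty\exp((C_2j+1)v-c_2v^3)\,dv\le\exp(Cj^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j\ge1$, define
\begin{equation}\label{eq:A}
A_{j,\nu}(x)=\frac1{2\pi}\int_\R e^{-itx}\frac{\phi_j(t)}{-it}\,dt .
\end{equation}
By Lemma~\ref{lem:decay}, these real functions are smooth, vanish at $\pm\infty$, and satisfy $|A_{j,\nu}|+|A_{j,\nu}'|\le\exp(C_3j^{3/2})$. The same lemma shows that $H_\nu$ has a density bounded by $C$.

Let $L=\log n$, and choose $c_0>0$ with $C_3\sqrt{c_0}\le1/2$ and $c_0\le\delta_1^2\min\{1,c_2/(2C_2)\}$. For large $n$ and $0\le j<r_n$ we then have
\begin{equation}\label{eq:small}
\exp(C_3j^{3/2})\le n^{j/2},\qquad |\phi_j(t)|\le\exp(-\tfrac12c_2\log^3|t|)\quad\text{for }|t|\ge n^{\delta_1}.
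\end{equation}
In particular, $E_n=H_\nu+\sum_{1\le j<r_n}n^{-j}A_{j,\nu}$ satisfies $|E_n'-H_\nu'|\le C/n$. It has a bounded derivative and limits $0$ and $1$ at $\mp\infty$. Esseen's smoothing inequality \citep[Section~XVI.3]{F} therefore gives, for every $T>0$,
\[
\sup_x|\PP(\widetilde\K\le x)-E_n(x)|\le\frac1\pi\int_{-T}^T\Big|\Phi_n(t)-\sum_{j<r_n}\frac{\phi_j(t)}{n^j}\Big|\frac{dt}{|t|}+\frac{24\sup|E_n'|}{\pi T}.
\]
Take $T=\exp(L^3)$. By \eqref{eq:low}, the range $|t|\le n^{\delta_1}$ contributes at most $n^{\delta_1-r_n/2}$. By \eqref{eq:high} and \eqref{eq:small}, the range $n^{\delta_1}\le|t|\le T$ contributes at most $CL^3e^{-cL^3}$. Together with \eqref{eq:tilde}, this proves \eqref{eq:opt} for $n\ge n_0$, say.

It remains to deduce \eqref{eq:main}. If $n<n_0$ or $r\ge r_n$, then $n^r\le\exp(Cr^{3/2})$, and the trivial bound $R_{n,r}\le1+r\exp(C_3r^{3/2})$ suffices. Otherwise we split the omitted terms at $j=2r$ and use \eqref{eq:small}:
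\[
R_{n,r}\le e^{-cL^3}+\sum_{r\le j<r_n}\frac{\exp(C_3j^{3/2})}{n^j}\le e^{-cL^3}+\frac{r\exp(C_3(2r)^{3/2})}{n^r}+\sum_{j\ge2r}n^{-j/2}.
\]
Since $\sup_{L\ge0}(rL-cL^3)\le Cr^{3/2}$, each of the three terms is at most $\exp(Cr^{3/2})n^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $N(t)$ be the number of eigenvalues with $\lambda_m\ge t^{-2}$. Since $\tr\Sigma_\nu\le C$, \eqref{eq:decay} gives for large $t$
\[
4c_2\log^3t\le-4\log|\phi_0(t)|=\sum_m\log(1+4t^2\lambda_m^2)\le CN(t)\log t+C .
\]
So $N(t)\ge c\log^2t$, and the choice $t=e^{C\sqrt m}$ proves the lower bound.

As a function of $s$, $\psi_\nu(x)$ is analytic in the unit disc and bounded there by $C(1+\log x)$. Fix $p\in\N$. On each interval $[1-2^{-l},1-2^{-l-1}]$, $0\le l<p$, approximate $\psi_\nu(x)$ by its Taylor polynomial of degree $p-1$ at the midpoint. By Cauchy's estimates the error is at most $C3^{-p}(1+\log x)$. On $[1-2^{-p},1]$, approximate it by $0$. This yields a fixed subspace $V$ of dimension $p^2$ with
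\[
\sum_{m>p^2}\lambda_m\le\E\dist(\psi_\nu(X),V)^2\le C2^{-p},
\]
which proves the upper bound.

For small $x$, choose $N\le C\log^2(1/x)$ with $\sum_{m>N}\lambda_m\le x/4$. Then $\sum_{m>N}\lambda_mZ_m^2\le x/2$ with probability at least $1/2$. By independence,
\[
H_\nu(x)\ge\tfrac12\,\PP\big(Z_1^2\le x/(2\tr\Sigma_\nu)\big)^N\ge\tfrac12(c\sqrt x)^N\ge\exp(-C\log^3(1/x)).\qedhere
\]
\end{proof}

The next lemma is deterministic. It is used in the proof of Theorem~\ref{thm:sharp}.

\begin{lem}\label{lem:gap}
There is $C_4$ such that, for large $n$, every sample with $\nh\in J'$ and at least one observation equal to $1$ has $\K>n^{-C_4}$.
\end{lem}

\begin{proof}
Let $\widehat p_k$ be the relative frequency of $k$, so that $1/n\le\widehat p_1\le1$. Fix an integer $q\ge\max J'$, and put
\[
\omega(v)=e^{-v}(1-e^{-v})^q,\qquad \widehat S(y)=\sum_k\widehat p_k\,\omega(ky),\qquad S(y)=\sum_kk^{-\nh}\omega(ky).
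\]
For $0<y\le1$ we have $cy^{\nh-1}\le S(y)\le Cy^{\nh-1}$. The lower bound comes from the terms $1/y\le k\le2/y$, and the upper bound from $\omega(v)\le\min(1,v^q)$. Let $a=2/(\min J'-1)$ and $a'=aq+3$. We claim that
\begin{equation}\label{eq:claim}
|\widehat S(y)-\widehat p_1S(y)|>\tfrac12\widehat p_1S(y)\quad\text{for some }y\in[n^{-a'},1].
\end{equation}
If not, then $cn^{-1}y^{q-1}\le\widehat S(y)\le Cy^{\nh-1}$ on the whole interval. An observed value $k\le n^{a'}$ then satisfies $\omega(1)/n\le\widehat S(1/k)\le Ck^{1-\nh}$, and hence $k\le n^a$. So every observation is either at most $n^a$ or larger than $n^{a'}$. At $y=n^{1-a'}$ this gives
\[
\widehat S(y)\le(n^ay)^q+e^{-n}=n^{-2}y^{q-1}+e^{-n},
\]
which contradicts the lower bound for large $n$. This proves \eqref{eq:claim}.

Apply Theorem~\ref{thm:stab} at the parameter $\nh$ with $c_k=\widehat p_k-\widehat p_1k^{-\nh}$. By the Stein identity, $G=\sum_k\widehat p_kg_{\nh}(k)$, so $\K=n\|G\|^2$. The difference in \eqref{eq:claim} is a fixed linear combination of the numbers $e^{-ly}F(e^{-ly})$, $1\le l\le q+1$. It is therefore at most $Cy^{-\rho-1}\|G\|_\infty$ in modulus, and so $\|G\|_\infty\ge n^{-C}$. Finally, \eqref{eq:g} and $k\beta_k\le\nh$ give $|G|\le1$ and $|G'|\le1+\nh$. Hence $\|G\|^2\ge c\|G\|_\infty^3$.
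\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Throughout this proof $u=0$.

(a) Let $x=n^{-2C_4}$, and let $R^*$ be the maximum in question. Since $rn\le n^2$, Lemma~\ref{lem:gap} and Chernoff's bound give $H_{in,\nu}(x)\le3e^{-cn}$ for $1\le i\le r$. So the polynomial $p(v)=H_\nu(x)+\sum_{j=1}^{r-1}n^{-j}A_{j,\nu}(x)v^j$ satisfies $|p(1/i)|\le R^*+3e^{-cn}$. Lagrange's formula, in the form used in Richardson extrapolation, reads
\[
p(0)=\sum_{i=1}^r(-1)^{r-i}\binom ri\frac{i^r}{r!}\,p(1/i).
\]
Together with Theorem~\ref{thm:eig}, it gives
\[
\exp(-C\log^3n)\le H_\nu(x)\le(2e)^r(R^*+3e^{-cn}).
\]
As $r\le\log^3n$, we obtain $R^*\ge\exp(-C_5\log^3n)$. No property of the $A_{j,\nu}$ was used.

(b) The upper bound is \eqref{eq:main}. For the lower bound take $n=\lceil\exp(\sqrt{r/(8C_5)})\rceil$. For large $r$ we have $2C_5\log^2n\le r\le\log^3n$. By (a), the supremum is at least $n^r\exp(-C_5\log^3n)\ge n^{r/2}\ge\exp(cr^{3/2})$.

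(c) The existence of the limit follows from \eqref{eq:main} with $r=2$. Let $Q=\|\Psi\|^2$, so that $\widetilde\K=nQ(\bar Y)$. Taylor's formula gives $\E\widetilde\K=\tr\Sigma_\nu+\mathfrak m(\nu)/n+O(n^{-3/2})$, where
\[
\mathfrak m(\nu)=\tfrac16\E\nabla^3Q(0)[Y,Y,Y]+\tfrac18\E\nabla^4Q(0)[Y,Y,Y',Y']
\]
and $Y'$ is an independent copy of $Y$. If $A_{1,\nu}\equiv0$, then $\phi_1\equiv0$. Dividing the bound of Lemma~\ref{lem:low} for $r=2$ by $|t|$ and letting $t\to0$, we then get $\E\widetilde\K=\tr\Sigma_\nu+O(n^{-2})$, so $\mathfrak m(\nu)=0$.

The function $\mathfrak m$ is real analytic on $(1,\infty)$. Indeed, it is a finite sum of products of $1/\mu'$, derivatives of $\mu$, and moment series that converge uniformly in a complex neighbourhood of each $\nu$. It therefore suffices to show that $\mathfrak m(\nu)\ne0$ for all $\nu$ close to $1$.

Let $h=\nu-1\downarrow0$ and $Z=hY_*$. The function $\mu(\nu)-1/h$ is analytic at $\nu=1$. Hence $Z$ has bounded moments and $\E Z^2\to1$. In the variable $z=hy_*$, the Taylor series of $\theta$ begins
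\[
h\big(-(1+o(1))z+(1+o(1))z^2+O(1)z^3+\dots\big).
\]
For each fixed $l$ we have $\|g^{[l]}(k)\|\le C/k$. Also $p_\nu(k)\le Ch/k$, and $|Z|\le C(1+\log k)$ on $\{X=k\}$. So $\|a_l\|=O(h)$ and $\E(1+|Z|)^4\|Y_l\|=O(h)$. Now write
\[
Q(y)=\|y_0\|^2+2\theta\langle y_0,y_1\rangle+2\theta\langle y_0,a_1\rangle+\sum_{l+l'\ge2}\frac{\theta^{l+l'}}{l!\,l'!}\langle a_l+y_l,a_{l'}+y_{l'}\rangle .
\]
The first term contributes nothing to $\mathfrak m$, and the last two contribute $O(h^3)$. The second contributes
\[
-2h(1+o(1))\,\E[Z\langle Y_0,Y_1\rangle]+2h(1+o(1))\,\E Z^2\,\E\langle Y_0,Y_1\rangle+O(h^3).
\]
For fixed $k$ we have $p_\nu(k)/h\to1/k$, and $Z\to-1$ on $\{X=k\}$. By dominated convergence, $h^{-1}\E\langle Y_0,Y_1\rangle\to-\gamma$ and $h^{-1}\E[Z\langle Y_0,Y_1\rangle]\to\gamma$, where
\begin{gather*}
\gamma=\sum_{k\ge1}\frac{\log(1+1/k)}{k+1}\,e_k,\\
e_k=\langle g_1(k),1-s^k\rangle=\frac1{k(k+1)}-\frac1{2k(2k+1)}-\frac{2k^2}{(k+1)^2(2k+1)} .
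\end{gather*}
Thus $\mathfrak m(\nu)=-4\gamma h^2+o(h^2)$. The values $e_1,\dots,e_6$ are
\[
\frac16,\quad-\frac{11}{180},\quad-\frac{17}{168},\quad-\frac{191}{1800},\quad-\frac{101}{990},\quad-\frac{731}{7644},
\]
and $e_k\ge-k/(k+1)^2\ge-7/64$ for $k\ge7$. So $e_k\ge-1/9$ for all $k$, and
\[
\gamma\ge\frac{\log2}{12}-\frac19\sum_{k\ge2}\frac1{k(k+1)}=\frac{\log2}{12}-\frac1{18}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The series $\Sigma_\nu=\sum_kp_\nu(k)\,\psi_\nu(k)\otimes\psi_\nu(k)$ and all its derivatives in $\nu$ converge in trace norm, locally uniformly. From $\phi_0(t)=\det(\mathrm{Id}-2it\Sigma_\nu)^{-1/2}$ we get
\[
\partial_\nu\phi_0(t)=it\,\phi_0(t)\tr\big((\mathrm{Id}-2it\Sigma_\nu)^{-1}\partial_\nu\Sigma_\nu\big).
\]
The resolvent has norm at most $1$, so $|\partial_\nu^k\phi_0(t)|\le C_k(1+|t|)^k|\phi_0(t)|$ by induction. By \eqref{eq:decay} and Fourier inversion, $H_\nu(x)$ is smooth jointly in $(\nu,x)$. Its density is positive on $(0,\infty)$, since it is the convolution of the density of $\lambda_1Z_1^2$ with a law on $[0,\infty)$ whose support contains $0$. Hence the quantile $q_\beta(\nu)=H_\nu^{-1}(\beta)$ is smooth on $(0,1)\times(1,\infty)$.

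The following estimates are uniform for $\beta$ in a compact subset of $(0,1)$. We may assume $\nh\in J'$, at a cost of $2e^{-cn}$. Then
\[
|q_\beta(\nh)-q_\beta(\nu)-q_\beta'(\nu)(\nh-\nu)|\le C(\nh-\nu)^2 .
\]
So the event $\{\K\le q_\beta(\nh)\}$ lies between the two events $\{\K_u\le q_\beta(\nu)\}$ with $u=(-q_\beta'(\nu),\pm C)$. Theorem~\ref{thm:main} was proved for $\K_u$, and its case $r=1$ gives $\PP_\nu(\K\le q_\beta(\nh))=\beta+O(1/n)$. Applied to $\K$ on the interval $J'$, the same theorem gives for large $n$
\[
q_{\beta-C/n}(\nh)\le H_{n,\nh}^{-1}(\beta)\le q_{\beta+C/n}(\nh).
\]
Therefore
\begin{equation}\label{eq:level}
\PP_\nu\big(\K\le H_{n,\nh}^{-1}(\beta)\big)=\beta+O(1/n).
\end{equation}

By the quantile transform, we may write $c_{n,b}^*(\alpha)=H_{n,\nh}^{-1}(U)$, where $U$ is the $\lceil b(1-\alpha)\rceil$-th order statistic of $b$ iid uniform variables independent of the data. We have $\E U=1-\alpha+O(1/b)$ and $\E(U-1+\alpha)^2=O(1/b)$. So $U$ leaves a fixed compact neighbourhood of $1-\alpha$ in $(0,1)$ with probability $O(1/b)$. Conditioning on $U$ and applying \eqref{eq:level} gives $\PP_\nu(\K\le c_{n,b}^*(\alpha))=1-\alpha+O(1/n+1/b)$ for large $n$. The finitely many remaining $n$ are covered by increasing $C$.
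\end{proof}

\end{document}
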